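# Private Authentication with User Deletion: The Trade-off Between Key Length and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private authentication, a user proves membership in a group without revealing which member they are. We study information-theoretic protocols with a single verifier who knows the users' keys. Any $r$ users may be deleted after the keys are issued, and together they must pass authentication with probability at most $2^{-\lambda}$, where $\lambda\ge6$. The completeness and privacy errors may sum to $1/4$. We bound the key length $l$ in terms of the communication $c$ for all such protocols, however nonlinear or interactive. For fixed $\lambda$ and $2\lambda\le c\le r/\log^4r$, the optimal value of $\log l$ lies between $\Omega(r/(c\log^2c))$ and $O(r/c)$. For unrestricted $\lambda$ we determine both ends of the trade-off. At every constant rate $c/\lambda\ge2$ the optimal key length is $\lambda2^{\Theta(r)}$, and keys of length $\lambda2^{r^{o(1)}}$ force $c\ge\lambda r^{1-o(1)}$. The lower bounds also hold for unconditionally secure broadcast encryption against colluding revoked users.

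## 1. Introduction

Many services need to know that a request comes from an authorized user, and should learn nothing more. Kazempour, Mirmohseni and Aref [1] formulated this task information-theoretically as *private authentication* (PA). A certificate authority (CA) issues personal keys, and a user convinces a verifier that they hold one of them. The verifier knows all the keys but must not learn which one was used.

A common password already does this. A main reason to issue personal keys is that some users can later be removed without contacting the others. This service is considered in [1, Section 5.2], where none of the single-server schemes provides it. It can be provided in two simple ways:

- The verifier encrypts a secret separately for each remaining user. This takes linear communication.
- The CA issues a pad for every possible set of remaining users. This takes exponentially long keys.

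Combining them gives keys of about $\lambda2^{O(\lambda r/c)}$ bits, where $r$ users may be deleted, a session has $c$ bits, and the soundness error is $2^{-\lambda}$. We ask whether any correlation among the keys, together with any interactive protocol, can do substantially better.

The closest earlier work concerns broadcast encryption [2], which gives a special class of PA protocols. Blundo and Cresti [3] proved that exponentially long keys are needed to establish a group key without any broadcast. Blundo, Frota Mattos and Stinson [4] studied how longer broadcasts reduce storage, and further constructions appear in [5], [6]. Essentially tight trade-offs are known for combinatorial schemes, in which users hold subsets of a pool of keys [7], and for a large class of subset-cover schemes [8]. Those proofs rely on the form of the scheme. We know of no published superpolynomial bound on the key length of unrestricted schemes whose broadcast is a large constant multiple of the message length. Unconditionally secure group authentication is studied in [9]. Our analysis of impersonation follows the hypothesis-testing approach of Maurer [10].

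**Our contributions.** We prove converses that assume nothing about the structure of the keys or the number of rounds.

1. Every protocol satisfies $r=O(c\log^2(2c)\log(2rl))$. For fixed $\lambda$ and $2\lambda\le c\le r/\log^4r$, this determines the exponent of the optimal key length up to a factor $O(\log^2c)$.
2. We prove two bounds that depend on $c$ and $l$ only through $c/\lambda$ and $l/\lambda$, so they remain effective as $\lambda\to\infty$. A constant rate $c/\lambda$ requires $l\ge\lambda2^{\Omega(r)}$. Keys of length $\lambda2^{r^{o(1)}}$ require rate $r^{1-o(1)}$.

The proofs use a potential that describes the keys at geometrically increasing resolutions. Each of its terms is an information-bottleneck functional [11]. It plays the role that von Neumann entropy plays in Nayak's bound for random access codes [12]. We also use conditionally independent copies, as in the proofs of non-Shannon inequalities [13], and the pinning argument of [14], [15]. The main difficulty is that most of a transcript may be irrelevant to any particular user. We give two resampling procedures that remove this irrelevant part, and an inequality that loses nothing in the number of resolutions.

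**Organization.** Section 2 defines the model and Section 3 states the results. Section 4 derives them from two lemmas, which are proved in the appendices. Section 5 compares the results with [1] and lists what remains open.

*Notations:* All random variables have finite range, and logarithms are binary. We write $[K]=\{1,\dots,K\}$ and $X_{a:b}=(X_a,\dots,X_b)$. Total variation distance is denoted by $\mathrm{TV}$, and
$$\mathrm{dep}(Y;T|Z)=\mathrm{TV}\big(P_{YTZ},\,P_{Y|Z}P_{TZ}\big).$$
Pinsker's inequality reads $\mathrm{TV}(P,Q)\le\sqrt{(\ln2)\,D(P\|Q)/2}$. The symbols $\Gamma,\Gamma_0,\Gamma_1$ denote absolute constants.

## 2. Problem statement

There are a CA, one verifier and $K$ users. Fix an integer $r$ with $2\le r<K$. A protocol has two phases.

1) *Key distribution phase.* The CA samples a state $W$. It determines a public string $\Omega$ of any length and personal keys $C_1,\dots,C_K$ with $H(C_k)\le l$. User $k$ receives $C_k$, and the verifier receives $W$.

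2) *Authentication phase.* A set $\mathcal R\subset[K]$ of at most $r$ deleted users is announced at no cost. The keys are not updated. A prover and the verifier then interact, using private and public coins and any number of rounds. Their messages form a path of length at most $c$ in a binary protocol tree, which may depend on $\Omega$, $\mathcal R$ and the public coins. Finally the verifier accepts or rejects. When the prover is user $k$, the messages and public coins form the transcript $T^{[k]}_{\mathcal R}$.

For every such $\mathcal R$ we require the following.

- *Completeness:* each user $k\notin\mathcal R$ is rejected with probability at most $P_{e1}$.
- *Soundness:* an attacker who knows $\Omega$ and $C_{\mathcal R}=(C_k)_{k\in\mathcal R}$ is accepted with probability at most $2^{-\lambda}$.
- *Privacy:* for all $k,k'\notin\mathcal R$, the laws of $(W,T^{[k]}_{\mathcal R})$ and $(W,T^{[k']}_{\mathcal R})$ are within total variation distance $P_p$.

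**Definition 1.** An *$(r,c,l,\lambda)$ protocol* is a protocol as above with $\lambda\ge6$ and $P_{e1}+P_p\le1/4$.

**Remark 1.** Privacy is required only against a semi-honest verifier and for one session, and the attacker sees no earlier transcript. Our converses therefore also hold under stronger requirements. As in all the schemes of [1], the verifier knows the keys. This assumption is needed: if the CA hides which key belongs to which user, short one-time tokens suffice.

Following [1], we consider two regimes. In the **finite size regime**, $\lambda$ is fixed and costs are counted in bits. In the **asymptotic regime**, $\lambda$ may be arbitrarily large and costs are measured by
$$\rho=\frac c\lambda,\qquad L=\Big\lceil\log\frac{8rl}{\lambda}\Big\rceil .$$

## 3. Results

### 3.1 Finite size regime

**Theorem 1.** *Every $(r,c,l,\lambda)$ protocol satisfies*
$$r\le\Gamma\,c\,\log^2(2c)\,\log(2rl).$$

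**Remark 2.** The proof is in Section 4.2. If the keys are too short, a random batch of remaining users accounts for only a small part of the information in the transcript. We regenerate the transcript from that batch and some of the deleted keys. This halves a bound on its information and barely changes its joint law with a typical user's key. After $O(\log c)$ repetitions, too little information is left for soundness.

### 3.2 Asymptotic regime

**Theorem 2.** *Every $(r,c,l,\lambda)$ protocol satisfies*
$$r\le\Gamma\rho^3L \tag{1}$$
*and, for every integer $\nu\ge1$,*
$$r\le\Gamma\,(\nu L)^{\nu+1}\rho^{1+1/\nu}. \tag{2}$$

**Remark 3.** The proof is in Section 4.3. Both bounds hold for every $\lambda\ge6$, so they cannot be avoided by large fields or long block codes.

### 3.3 Achievability and the resulting trade-off

The next construction is a routine adaptation of the basic scheme of Fiat and Naor [2]. We include it to show how close the converses are to optimal.

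**Theorem 3.** *For all integers $\lambda\ge6$, $b\ge1$ and $K>r\ge2$, there is an $(r,c,l,\lambda)$ protocol with*
$$l=\lambda2^{b-1},\qquad c=\lambda\big(\lceil12r/b\rceil+1\big).$$
*If $K\le12r$, one can take $P_{e1}=P_p=0$.*

**Corollary 1.** *The following hold as $r\to\infty$, uniformly in $K>r$, for integer $\lambda\ge6$.*

(a) *For fixed $\lambda$ and $2\lambda\le c\le r/\log^4r$, the optimal key length $l^*$ satisfies*
$$\Omega\Big(\frac{r}{c\log^2c}\Big)\le\log l^*\le O\Big(\frac rc\Big).$$

(b) *For fixed $\rho\ge2$ and arbitrary $\lambda$, the optimal key length is $\lambda2^{\Theta(r)}$.*

(c) *For arbitrary $\lambda$ and $\lambda\le l\le\lambda2^{r^{o(1)}}$, the optimal communication is $\lambda r^{1-o(1)}$. If $l\le\lambda r^{O(1)}$, it is at least $\lambda r\,2^{-O(\sqrt{\log r\log\log r})}$.*

### 3.4 Broadcast encryption

Consider a one-time broadcast encryption scheme with $l$-bit keys. For any set $\mathcal R$ of at most $r$ revoked users, the sender encrypts a uniform $\lambda$-bit message, $\lambda\ge6$, into an $h$-bit ciphertext. Each user outside $\mathcal R$ decrypts with error probability at most $1/12$. The users in $\mathcal R$ jointly guess the message with probability at most $2^{-\lambda}$.

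**Corollary 2.** *Every such scheme satisfies Theorems 1 and 2 with $c=h+\lambda$.*

## 4. Proofs

### 4.1 Two lemmas

Put $m=\lfloor r/2\rfloor$ and $X=C_{1:2m}$. We only delete subsets of $[2m]$, so user $K$ is never deleted. Write $T_{\mathcal R}=T_{\mathcal R}^{[K]}$. Since the public coins are independent of $W$,
$$H(X)\le rl,\qquad I(X;T_{\mathcal R}|\Omega)\le c. \tag{3}$$

The first lemma says that this single transcript depends on the key of every remaining user.

**Lemma 1.** *Let $\mathcal S\subseteq\mathcal R\subseteq[2m]$, $k\notin\mathcal R$ and $Z=(\Omega,C_{\mathcal S})$. Then*
$$\mathrm{dep}(C_k;T_{\mathcal R}|Z)\ge\tfrac12,\qquad I(C_k;T_{\mathcal R}|Z)\ge\lambda/8 .$$

In particular, $c$ and $l$ are at least $\lambda/8$.

The second lemma concerns arbitrary random variables. There are $N$ pairs, and a random member of each pair is revealed in turn. The lemma limits how long $T$ can stay informative about the other member.

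**Lemma 2.** *Let $Y_{i,0},Y_{i,1}$, $i\in[N]$, be functions of a pair $(\Omega,X)$. Let $\omega$ be uniform on $\{0,1\}^N$ and independent of $(\Omega,X)$, and let $T$ be jointly distributed with these variables. Put*
$$Z_i=(\Omega,\ \omega_{1:i-1},\ Y_{1,\omega_1},\dots,Y_{i-1,\omega_{i-1}}).$$
*Suppose that, for some $B,x>0$ and some integer $J\ge1$,*
$$I(X;T|\Omega,\omega)\le B,\qquad H(X|\Omega)\le2^JB,\qquad \frac1N\sum_{i=1}^NI(Y_{i,1-\omega_i};T|Z_i,\omega)\ge x .$$
*Then*
$$N\le\Gamma_0(B/x)^3J, \tag{4}$$
*and, for every integer $\nu\ge1$,*
$$N\le\Gamma_0(\nu J)^{\nu+1}(B/x)^{1+1/\nu}. \tag{5}$$

The lemmas are proved in Appendices A and B.

### 4.2 Proof of Theorem 1 (finite size regime)

Set
$$J=\lceil\log(8rl)\rceil,\qquad N=\lfloor64\Gamma_0J\rfloor+1,\qquad n=\lceil\log(32c)\rceil,\qquad \kappa=2c/m .$$
We may take $c$ to be a positive integer, so $n\ge5$. It suffices to prove $m<32cNn^2$. Suppose otherwise. Then
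$$\kappa N\le\frac1{16n^2}. \tag{6}$$

**Step 1: choosing the attacker's keys.** Let $\pi$ be a uniform permutation of $[2m]$, independent of $W$. Delete $\mathcal R=\pi([m])$ and put $T=T_{\mathcal R}$. For $s,k\in[m]$, write $D_s=C_{\pi(s)}$ for the deleted keys and $E_k=C_{\pi(m+k)}$ for the remaining keys. Let
$$Z^s=(\Omega,\pi,D_{1:s}).$$

Choose $p\in\{0,\dots,m\}$ to maximize $I(D_{1:p};T|\Omega,\pi)-\kappa p$. The maximum is nonnegative, so (3) gives $p\le m/2$. By maximality and the chain rule,
$$I(D_{p+1:s};T|Z^p)\le\kappa(s-p)\qquad(p\le s\le m). \tag{7}$$
Lemma 1, applied for each value of $\pi$, gives
$$\mathrm{dep}(E_k;T|Z^p)\ge\tfrac12\qquad(k\in[m]). \tag{8}$$

**Step 2: a random batch knows little.** Let $b\ge1$ be an integer with $p+2Nb\le m$. Let $T'$ be any variable with $I(X;T'|Z^p)\le B$, where $B\ge1/8$. We claim that some $s$ with $p+Nb\le s<p+2Nb$ satisfies
$$\mathbb E_G\,I(E_G;T'|Z^s)\le B/4, \tag{9}$$
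where $G$ is a uniform $b$-subset of $[m]$.

Fix disjoint $b$-subsets $G_1,\dots,G_N$ of $[m]$ and put $s_i=p+Nb+(i-1)b$. Let $\sigma_i$ exchange the positions $s_i+1,\dots,s_i+b$ with the positions $m+G_i$, preserving order. These involutions have disjoint supports, so they generate a group of order $2^N$. Fix one representative of each coset of this group, and write
$$\pi=\pi_0\,\sigma_1^{\omega_1}\cdots\sigma_N^{\omega_N},$$
where $\pi_0$ is a representative. Then $\omega$ is uniform and independent of $(\pi_0,W)$.

Apply Lemma 2 to $T'$, with $(\Omega,\pi_0,D_{1:s_1})$ in place of $\Omega$. Let $Y_{i,0}$ be the keys that $\pi_0$ places at positions $s_i+1,\dots,s_i+b$, and $Y_{i,1}$ those it places at $m+G_i$. Then $Y_{i,1-\omega_i}=E_{G_i}$, and $(Z_i,\omega)$ carries the same information as $Z^{s_i}$. The first two hypotheses hold because
$$I(X;T'|Z^{s_1})\le I(X;T'|Z^p)\le B,\qquad H(X)\le rl\le2^JB .$$
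Since $N>64\Gamma_0J$, inequality (4) rules out $x=B/4$. Hence
$$\frac1N\sum_{i=1}^N I(E_{G_i};T'|Z^{s_i})<B/4 .$$
Averaging over a uniform choice of $G_1,\dots,G_N$ and taking the best $i$ proves (9).

**Step 3: regenerating the transcript.** In the setting of Step 2, suppose also that $B=8\kappa Nb$ and that $(Z^{p+2Nb},T')$ has the law of $(Z^{p+2Nb},T)$. We construct $T''$ with three properties:

(i) $(Z^{p+Nb},T'')$ has the law of $(Z^{p+Nb},T)$.

(ii) $I(X;T''|Z^p)\le B/2$.

(iii) The distance $\mathrm{TV}(P_{Z^pE_kT'},P_{Z^pE_kT''})$, averaged over $k\in[m]$, is at most $\sqrt{\kappa N}$.

Take $s$ from (9), and expand (9) by the chain rule along a random ordering of $G$. One of the $b$ terms is at most $B/(4b)$. So there is $a<b$ such that a uniform $a$-subset $A$ of $[m]$ and an independent uniform $k\in[m]$ satisfy
$$\mathbb E_A\,I(E_A;T'|Z^s)\le\frac B4,\qquad \mathbb E_{A,k}\,I(E_k;T'|Z^s,E_A)\le\frac B{4b}=2\kappa N. \tag{10}$$
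Here the terms with $k\in A$ are zero.

Draw $A$ independently of everything else. Then draw $T''$ from $P_{T'|Z^s,E_A}$ with fresh randomness.

For each value of $A$, the triples $(Z^s,E_A,T'')$ and $(Z^s,E_A,T')$ have the same law. As $p+Nb\le s\le p+2Nb$, this gives (i). By (7) and (10),
$$I(X;T''|Z^p)\le I(X;T''|Z^p,A)=I(D_{p+1:s};T'|Z^p)+\mathbb E_A\,I(E_A;T'|Z^s)\le2\kappa Nb+\frac B4=\frac B2,$$
which is (ii). For fixed $A$ and $k$, the relative entropy of the law of $(Z^s,E_A,E_k,T')$ with respect to that of $(Z^s,E_A,E_k,T'')$ equals $I(E_k;T'|Z^s,E_A)$. Pinsker's inequality, convexity and (10) now give (iii).

**Step 4: iteration.** Since $m\ge4N$, there is an integer power of two $b_0\ge1$ with $m/8<Nb_0\le m/4$. Put $b_i=2^{-i}b_0$ and $B_i=8\kappa Nb_i$. Then $c\le B_0\le4c$ and $p+2Nb_0\le m$.

Start from $T$, and apply Step 3 with $(b_i,B_i)$ for $i=0,1,\dots$ as long as $B_i>1/8$. For these $i$, (6) gives $b_i>n^2/4>1$, so $b_i$ is an integer. Properties (i) and (ii) supply the hypotheses of the next application.

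After at most $n$ applications we obtain $T^*$ with $I(X;T^*|Z^p)\le1/8$. By Pinsker's inequality, $\mathrm{dep}(E_k;T^*|Z^p)<1/4$ for all $k$. Also $(Z^p,T^*)$ has the law of $(Z^p,T)$, so the product measures in $\mathrm{dep}(E_k;T^*|Z^p)$ and $\mathrm{dep}(E_k;T|Z^p)$ coincide. The triangle inequality, (iii) and (6) yield
$$\frac1m\sum_{k=1}^m\mathrm{dep}(E_k;T|Z^p)<n\sqrt{\kappa N}+\frac14\le\frac12 .$$
This contradicts (8). $\square$

### 4.3 Proof of Theorem 2 (asymptotic regime)

Arrange the keys $C_{1:2m}$ in $N=m$ pairs $(Y_{i,0},Y_{i,1})$. For uniform $\omega$, delete the owners of $Y_{1,\omega_1},\dots,Y_{m,\omega_m}$, and let $T$ be the resulting transcript of user $K$.

Apply Lemma 2 with $B=c$, $x=\lambda/8$ and $J=L$. We have $L\ge1$ because $l\ge\lambda/8$, and $2^Lc\ge rl$ because $c\ge\lambda/8$. The hypotheses then follow from (3) and Lemma 1. Since $B/x=8\rho$ and $r\le3m$, inequalities (4) and (5) give (1) and (2). $\square$

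### 4.4 Proof of Theorem 3 and the corollaries

1) *Key distribution phase.* Partition $[12r]$ into $\lceil12r/b\rceil$ blocks of size at most $b$. For every nonempty subset $A$ of a block, draw an independent uniform $\lambda$-bit pad $P_A$. Publish a uniformly random map $g:[K]\to[12r]$. If $K\le12r$, use a fixed injection instead. User $k$ receives all pads $P_A$ with $g(k)\in A$.

2) *Authentication phase.* The verifier draws a uniform $S\in\{0,1\}^\lambda$. For each block $F$ with $F\setminus g(\mathcal R)\ne\emptyset$, it sends $S\oplus P_{F\setminus g(\mathcal R)}$. It accepts if the prover returns $S$.

*Soundness:* The deleted users hold none of the pads used, so their view is independent of $S$.

*Completeness:* User $k\notin\mathcal R$ recovers $S$ unless $g(k)\in g(\mathcal R)$. This event has probability at most $1/12$, and it is impossible if $g$ is injective.

*Privacy:* Two users who both recover $S$ produce the same transcript. Hence $P_p\le1/6$, and $P_p=0$ if $g$ is injective. $\square$

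*Proof of Corollary 1.* The upper bounds follow from Theorem 3. Take $b=\lceil12r/(\lfloor c/\lambda\rfloor-1)\rceil$ for (a), $b=12r$ for (b), and $b=1$ for (c).

For the lower bound in (a), Theorem 1 gives $\log l\ge r/(\Gamma c\log^2(2c))-\log(2r)$, and the first term dominates in the stated range. The lower bound in (b) follows from (1). For (c) we may assume $\rho\le r$, and then (2) gives
$$\rho\ge\frac{r^{1-1/\nu}}{\Gamma(\nu L)^{\nu+1}} .$$
If $L=r^{o(1)}$, take $\nu$ to be an arbitrarily large constant. If $L=O(\log r)$, take $\nu=\lceil\sqrt{\log r/\log\log r}\,\rceil$. $\square$

*Proof of Corollary 2.* The verifier encrypts a uniform message and accepts if the prover returns it. This is a PA protocol with $c=h+\lambda$, $P_{e1}\le1/12$ and $P_p\le1/6$. $\square$

## 5. Comparison and concluding remarks

### 5.1 Comparison

In the asymptotic regime of [1], the normalized total key rate reaches its trivial upper bound, so privacy costs nothing in that metric. With deletion, the cost appears in communication and key length. Without privacy, a user can send their index and an independent $\lambda$-bit key, however many users have been deleted. With privacy and keys of length $\lambda r^{O(1)}$, a session can require $\lambda r^{1-o(1)}$ bits.

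The converses use the communication only through (3). They therefore also bound $\max_{\mathcal R}I(X;T_{\mathcal R}|\Omega)$, the information about the keys that one session gives an eavesdropper.

### 5.2 Remaining gaps

Theorem 1 leaves a factor $O(\log^2c)$ in the exponent of the key length. When $\lambda$, $\rho$ and $L$ are all at least polynomial in $r$, the gap between our bounds and Theorem 3 can be polynomial in $r$. We conjecture that $\rho L=\Omega(r)$ always holds, but we do not prove it. Our results do not apply to distributed authentication with several non-colluding verifiers.

## Appendix A. Proof of Lemma 1

Given $W$, the probability that a session with user $k$ has transcript $\tau$ and ends in acceptance factors as
$$\alpha_\tau(W)\,\beta_\tau(\Omega,C_k).$$
Here $\beta_\tau$ is the product of the probabilities of the prover's moves. The factor $\alpha_\tau$ accounts for the public coins and for the verifier's moves and decision. Put $\bar\beta_\tau(Z)=\mathbb E[\beta_\tau(\Omega,C_k)|Z]$.

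An attacker can sample a key from $P_{C_k|Z}$ and run user $k$'s algorithm with it. Soundness therefore gives
$$\sum_\tau\mathbb E\big[\alpha_\tau(W)\bar\beta_\tau(Z)\big]\le2^{-\lambda}.$$

Let $\mathcal E$ be the event, determined by $(C_k,Z,\tau)$, that $\beta_\tau(\Omega,C_k)>2^{\lambda-3}\bar\beta_\tau(Z)$. By the last inequality, the probability that user $k$ is accepted and $\mathcal E$ fails is at most $1/8$. Completeness and privacy then show that $(C_k,Z,T_{\mathcal R})$ satisfies $\mathcal E$ with probability at least
$$1-\tfrac18-P_{e1}-P_p\ge\tfrac58 .$$
Under $P_{C_k|Z}P_{T_{\mathcal R}Z}$, Markov's inequality bounds the probability of $\mathcal E$ by $2^{3-\lambda}\le1/8$. This proves the first claim.

Data processing applied to the indicator of $\mathcal E$ gives
$$I(C_k;T_{\mathcal R}|Z)\ge\tfrac58(\lambda-3)-1\ge\lambda/8. \qquad\square$$

## Appendix B. Proof of Lemma 2

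Replace $T$ by $(\omega,T)$, so that $I(X;T|\Omega)\le B$.

### B.1 The potential

Let $Z$ be one of $Z_1,\dots,Z_{N+1}$. A *ladder for $Z$* is a tuple $U=(U_1,\dots,U_J)$ with $U_J=X$ such that $U-(X,Z)-T$ is a Markov chain. Put $V_j=U_{1:j}$, with $V_0$ empty. The cost of the ladder is
$$\sum_{j=1}^J\Big[I(X;T|Z,V_j)+2^{-j}I(X;U_j|Z,V_{j-1})\Big]. \tag{11}$$
Let $\Phi(Z)$ be the minimum cost.

The minimum is attained. For each value $z$, the cost is a constant plus $\sum_j\mathbb E\,\varphi_j(P_{X|z,V_j})$ for continuous functions $\varphi_j$. The posteriors can be any finitely supported martingale that starts at $P_{X|z}$ and ends in point masses. So the minimum is computed by backward induction, taking a lower convex envelope at each step. On a simplex, the convex envelope of a bounded lower semicontinuous function is again bounded and lower semicontinuous, and it is attained by finite mixtures.

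Taking $U_1,\dots,U_{J-1}$ constant shows that
$$\Phi(Z_1)\le(J-1)B+2^{-J}H(X|\Omega)\le JB. \tag{12}$$

Until the end of B.3, fix $Z$ and a minimizing ladder, and condition all information quantities on $Z$. Call $A$ *admissible* if $(A,U)-(X,Z)-T$ is a Markov chain. Every admissible $A$ satisfies
$$I(A;T|V_j)\le2^{-j}I(A;X|V_j)\qquad(0\le j<J). \tag{13}$$

For $j=0$, this is data processing. For $j\ge1$, regenerate $A$ from $(X,Z,V_j)$ independently of the rest of the ladder; this changes neither side of (13). Now replace $U_j$ by $(U_j,A)$ in (11).

- The term $I(X;T|V_j)$ decreases by $I(A;T|V_j)$, and no term $I(X;T|V_i)$ increases.
- The remaining terms sum to $\sum_iw_iI(X;V_i)$, where $w_i>0$ and $\sum_{i\ge j}w_i=2^{-j}$. Each $I(X;V_i)$ with $i\ge j$ increases by at most $I(A;X|V_j)$.

Minimality gives (13).

For admissible $Y$, define
$$x_j(Y)=I(Y;T|V_j),\qquad \gamma_j(Y)=2^{-j}I(Y;U_{j+1}|V_j),\qquad \gamma(Y)=\sum_{j=0}^{J-1}\gamma_j(Y).$$
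Also let $u_j=I(U_{j+1};T|V_j)$. Then $x_J(Y)=0$ and
$$\sum_{j=0}^{J-1}u_j=I(X;T|Z)\le B .$$
The last inequality holds because, given $(\Omega,\omega)$, the variable $Z$ is a function of $X$.

### B.2 One resolution

**Lemma 3.** *Let $Y$ be admissible, $0\le j<J$, $0<\beta\le1/2$ and $Q\ge1$, and let $\nu\ge1$ be an integer. Then*
$$x_j(Y)\le(1+2\beta)\Big(1+\frac1Q\Big)^{\nu-1}\Big(x_{j+1}(Y)+\frac{Q^{\nu-1}}{\beta}\gamma_j(Y)\Big)+\beta^\nu u_j .$$

*Proof.* Condition everything on $V_j$ as well, and put $t=2^j$.

Suppose $(Y,A)$ is admissible and $\varepsilon>0$. We first construct $A'$ such that $(Y,A')$ is admissible and
$$
\begin{aligned}
I(Y;T|A')&\le I(Y;T|A)+I(Y;A)/(\varepsilon t),\\
I(Y;A')&\le I(Y;A)+\varepsilon t\,I(Y;T|A),\\
I(A';T)&\le\varepsilon\,\big(I(A;T)+I(Y;T|A)\big).
\end{aligned}\tag{14}
$$
Let $n=\lfloor\varepsilon t\rfloor+1$. Draw $T'_1,\dots,T'_n$ independently from $P_{T|Y,A}$ with fresh randomness. By conditional independence,
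$$I(Y;T'_{1:i})\le I(Y;A)+i\,I(Y;T|A)\qquad(0\le i\le n). \tag{15}$$
Moreover, $(Y,T'_{1:i},T'_{i+1})$ has the law of $(Y,T'_{1:i},T)$, so
$$I(Y;T'_{1:n})=\sum_{i=0}^{n-1}I(Y;T|T'_{1:i}).$$
Let $A'=T'_{1:i}$, where $i$ indexes the smallest term of this sum. Since $i\le\varepsilon t\le n$, the first two lines of (14) follow from (15). The third follows from (13) and
$$I(A';X)\le I(A';Y,A)\le i\,I(T;Y,A).$$

Start from $A_0=U_{j+1}$. For $s=1,\dots,\nu$, obtain $A_s$ from $A_{s-1}$ by this construction with $\varepsilon_s=\beta Q^{s-\nu}$. Put
$$y_s=(1+1/Q)^{s-1}\big(x_{j+1}(Y)+\gamma_j(Y)/\varepsilon_1\big).$$
Since $\varepsilon_s/\varepsilon_{s+1}=1/Q$, the first two lines of (14) give, by induction on $s\ge1$,
$$I(Y;T|A_s)\le y_s,\qquad I(Y;A_s)\le\varepsilon_s\,t\,y_s .$$
The third line gives $I(A_s;T)\le\beta\,(I(A_{s-1};T)+y_\nu)$. As $I(A_0;T)=u_j$, we get
$$I(A_\nu;T)\le\beta^\nu u_j+2\beta y_\nu .$$
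The lemma follows from $I(Y;T)\le I(Y;T|A_\nu)+I(A_\nu;T)$. $\square$

### B.3 All resolutions

Iterating Lemma 3 directly loses powers of $J$. The next inequality does not involve $J$.

**Lemma 4.** *For every function $Y$ of $(X,Z)$ and every $0<\varepsilon\le1/4$,*
$$I(Y;T)\le\frac{\gamma(Y)}{\varepsilon}+\Gamma_1\sqrt\varepsilon\,B,\qquad\Gamma_1=2000 .$$

*Proof.* Draw $T_1,T_2,\dots$ independently from $P_{T|X,Z}$ with fresh randomness. Put
$$e_j(n)=I(T_{1:n};T|V_j),$$
which is nondecreasing in $n$. We first show that
$$e_j(n)\le520\sum_{i=j}^{J-1}\sqrt{n2^{-i}}\;u_i\qquad(0\le n\le2^j/4). \tag{16}$$

We may assume $n\ge1$. For $s\le n$,
$$I(T_s;U_{i+1}|V_i,T_{1:s-1})\le I(T_s;U_{i+1},T_{1:s-1}|V_i)\le u_i+e_{i+1}(n).$$
Put $\beta_i=\sqrt{n2^{-i}}$, so that $\beta_i\le1/2$ for $i\ge j$. Summing over $s$ gives
$$\gamma_i(T_{1:n})\le\beta_i^2\big(u_i+e_{i+1}(n)\big).$$
Lemma 3, applied to $T_{1:n}$ with $\nu=1$ and $\beta=\beta_i$, yields
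$$e_i(n)\le(1+2\beta_i)(1+\beta_i)\,e_{i+1}(n)+3\beta_iu_i\le\exp(3\beta_i)\,e_{i+1}(n)+3\beta_iu_i .$$
Since $e_J(n)=0$ and $\sum_{i\ge j}\beta_i<1.71$, this proves (16).

Now let
$$n_j=\lceil\varepsilon2^j\rceil,\qquad f_j(n)=\frac1nI(Y;T_{1:n}|V_j)=\frac1n\sum_{s=0}^{n-1}I(Y;T|V_j,T_{1:s}).$$
Then $f_0(n_0)=I(Y;T)$ and $f_J(n_J)=0$. We pass from the first value to the second by alternately raising the resolution and adding samples.

Raising the resolution gives, by the chain rule,
$$f_j(n_j)\le f_{j+1}(n_j)+\frac{I(Y;U_{j+1}|V_j)}{n_j}\le f_{j+1}(n_j)+\frac{\gamma_j(Y)}\varepsilon. \tag{17}$$
To add samples, note that for $s\le s'<n_j$,
$$I(Y;T|V_j,T_{1:s})-I(Y;T|V_j,T_{1:s'})\le I(T_{s+1:s'};T|V_j,T_{1:s})\le e_j(n_j-1).$$
So each additional term in the average $f_j(n_j)$ is at least $f_j(n_{j-1})-e_j(n_j-1)$. Hence
$$f_j(n_{j-1})\le f_j(n_j)+e_j(n_j-1). \tag{18}$$

Sum (17) and (18) over $j$. Using (16) and $n_j-1\le\varepsilon2^j$,
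$$I(Y;T)\le\frac{\gamma(Y)}\varepsilon+520\sqrt\varepsilon\sum_iu_i\sum_{j\le i}2^{(j-i)/2}\le\frac{\gamma(Y)}\varepsilon+\Gamma_1\sqrt\varepsilon\,B. \qquad\square$$

### B.4 Completing the proof

For $i\in[N]$, take a minimizing ladder $U$ for $Z_i$, and let $\gamma^{(i)}$ be the corresponding functional $\gamma$. The bit $\omega_i$ is part of $T$ and is independent of $(X,Z_i,U)$. The same tuple $U$ is a ladder for $Z_{i+1}$, and the chain rule gives
$$I(X;T|Z_{i+1},V_j)\le I(X;T|Z_i,V_j)$$
and
$$I(X;U_j|Z_{i+1},V_{j-1})=I(X;U_j|Z_i,V_{j-1})-\frac12\sum_{a=0}^1I(Y_{i,a};U_j|Z_i,V_{j-1}).$$
Substituting in (11),
$$\Phi(Z_i)-\Phi(Z_{i+1})\ge\frac14\sum_{a=0}^1\gamma^{(i)}(Y_{i,a}).$$
Since $\Phi\ge0$, summing over $i$ and using (12) gives
$$\bar\gamma:=\frac1{2N}\sum_{i,a}\gamma^{(i)}(Y_{i,a})\le\frac{2JB}N. \tag{19}$$

On the other hand, $I(Y_{i,a};T|Z_i)=I(Y_{i,a};T|Z_i,\omega)$. So the third hypothesis of Lemma 2 implies
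$$\frac1{2N}\sum_{i,a}I(Y_{i,a};T|Z_i)\ge\frac x2. \tag{20}$$
The hypotheses also imply $x\le B$.

*Proof of (4).* Average Lemma 4 over $(i,a)$, with $\sqrt\varepsilon=x/(4\Gamma_1B)$. By (20), $\bar\gamma\ge\varepsilon x/4$. Then (19) gives
$$N\le128\,\Gamma_1^2\,(B/x)^3J .$$

*Proof of (5).* In Lemma 3, take
$$Q=\nu J,\qquad\beta=\frac1{2J}\Big(\frac x{32B}\Big)^{1/\nu}.$$
Then $(1+2\beta)(1+1/Q)^{\nu-1}\le\exp(2/J)$. Iterating over the $J$ resolutions, and using $\exp(2)<8$,
$$x_0(Y)\le\frac{8Q^{\nu-1}}\beta\,\gamma(Y)+8\beta^\nu B\le\frac{8Q^{\nu-1}}\beta\,\gamma(Y)+\frac x4 .$$
Averaging over $(i,a)$ and using (20) gives $\bar\gamma\ge\beta x/(32Q^{\nu-1})$. Then (19) gives
$$N\le4096\,(\nu J)^{\nu+1}(B/x)^{1+1/\nu}.$$

Both (4) and (5) therefore hold with $\Gamma_0=128\,\Gamma_1^2$. $\square$
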